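# Path-Space Weights Can Be Exponentially Weaker than Particle-Space Weights: A Tight Query Lower Bound for Girsanov-Corrected Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided diffusion can be debiased by Girsanov weights on trajectories, as in URGE, or by Feynman–Kac weights on particles, as in FK-Corrector and AFDPS. Wang et al. (2026) showed that the two have the same infinitesimal conditional mean. We show that their costs can differ exponentially. For the Gaussian diffusion model in dimension $d$ with exact transitions, we construct smooth black-box rewards whose tilted law has KL divergence $\Lambda$ from the prior, where $1\ll\Lambda\le c_\varepsilon d$. Every path-space scheme with at most $e^{cd}$ particles needs $e^{(1-\varepsilon)\Lambda}$ queries before its weights recover a nonvanishing fraction of the normalizing constant. This holds for any guidance, intermediate rewards and unbiased resampling, even after $e^{cd}$ training queries. For $\Lambda=o(d^{2/3})$, the optimal limiting error curve is exactly that of unguided importance sampling. On the same rewards, particle-space weights succeed with one particle and polynomially many queries, at a polynomially large noise level. The lower bound concerns the weights, and we give conditions under which it also forces the output law to be wrong.

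## 1 Introduction

A diffusion model generates data by simulating $dX_t=v(X_t,t)\,dt+V(t)\,dW_t$. At inference time one often wants the tilted law $q=pe^{r}/Z$, where $p$ is the output law of the model and $r$ is a reward. Guidance adds a drift $V^2\nabla G$ that pushes samples toward high reward. The exact drift is rarely available, so the guided samples are weighted and resampled.

Two kinds of weights are in use. Particle-space weights (Skreta et al., 2025; Chen et al., 2025) come from the Fokker–Planck equation and generally involve the score and derivatives of the reward. Path-space weights (Wu et al., 2023; Wang et al., 2026) are likelihood ratios of trajectories and need neither. Wang et al. prove that conditioning their URGE weight on its endpoint recovers the particle-space weight infinitesimally. They also emphasize how much freedom path space leaves to the designer.

> **Can a good choice of guidance, intermediate rewards and resampling always make path-space weights as efficient as particle-space weights?**

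The answer is no. On the rewards we construct, none of these choices improves asymptotically on weighting unguided samples by $e^r$.

Earlier lower bounds do not decide the question. Zhu et al. (2026) exhibit an error of order $K/N$ for $N$ particles resampled multinomially at each of $K$ steps, and remove it with a different path-weighted sampler. Golowich et al. (2026) show that filters without lookahead need nearly logarithmically many particles in the horizon. The instances of Gupta et al. (2024) and Vence-Nogueira (2026) are hard for all samplers, so they separate no two of them.

Closest in spirit are Ghio et al. (2024) and Montanari and Vu (2025), who study laws that are easy to sample and hard to denoise. Their conclusions rest on physics arguments or hardness conjectures and concern unweighted diffusions. Our bound is unconditional in the query model and covers interacting weighted particles.

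**Contribution.** All results use a standard Gaussian prior.

- We give smooth rewards on which one particle with its particle-space weight recovers both $q$ and $Z$ (Theorem 3.1). Gradient guidance suffices at a polynomially large noise level. A non-gradient drift is exact in continuous time at every noise level.
- We prove that path-space weights miss almost all of $q$ unless the query budget is exponential in $\Lambda=\mathrm{KL}(q\|p)$, for $\Lambda$ up to a small multiple of $d$ (Theorem 3.2). With exact transitions and $1\ll\Lambda\ll d^{2/3}$, the bound is sharp to second order (Corollary 3.3).
- We give explicit rewards on which a successful path-space scheme finds collisions of a hash function, provided its grid contains an intermediate noise level (Theorem 3.5).

| Weights | Guidance | Queries to recover $Z$, for $1\ll\Lambda\ll d^{2/3}$ |
|---|---|---|
| Importance sampling | none | $\exp(\Lambda+O(\sqrt\Lambda))$ suffice |
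| Path space | any, after $e^{cd}$ training queries | $\exp(\Lambda-O(\sqrt\Lambda))$ are necessary |
| Particle space | $G=tr/2$, with $V=\mathrm{poly}(d)$ | $\mathrm{poly}(d)$ suffice |

## 2 Methodology: Two Kinds of Weights and One Hard Reward

Throughout, $d=2n$ with $n$ sufficiently large, $C$ denotes absolute constants, and $\Psi$ is the standard normal distribution function. We write $\cos(y,y')=\langle y,y'\rangle/(|y||y'|)$.

### 2.1 Tilting a Gaussian Model

Let $p=\mathcal N(0,I_d)$. Its variance-preserving generative process is
$$dX_t=-\tfrac12V(t)^2X_t\,dt+V(t)\,dW_t,\qquad X_0\sim p,\quad t\in[0,1],\tag{1}$$
with $V$ continuous and positive. All its marginals equal $p$.

A *base chain* is a chain $X_k=\alpha_kX_{k-1}+\sigma_k\xi_k$, $1\le k\le K$, with $X_0\sim p$, independent standard Gaussian $\xi_k$, $\alpha_k\ge0$, $\sigma_k>0$ and $\mathrm{Cov}(X_K)\succeq I$. We write $P_k$ for its kernels and $\rho_k$ for the correlation between matching coordinates of $X_k$ and $X_K$.

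The chain is *exact* if $\alpha_k^2+\sigma_k^2=1$ for all $k$. Observing (1) on any grid gives an exact chain. The Euler scheme with steps $h=V^2\Delta t\le2$ is also a base chain, because $(1-h/2)^2+h\ge1$.

### 2.2 Particle-Space Weights

Put $\gamma_t=pe^{tr}$, $Z_t=\int\gamma_t$ and $q_t=\gamma_t/Z_t$. Add a guidance drift $g(x,t)$ to (1). The particle-space weight is $\exp\int_0^1\omega(X_t,t)\,dt$, where $\omega$ is the potential that makes $\gamma_t$ solve the guided Fokker–Planck equation. Since $x\gamma_t+\nabla\gamma_t=t\gamma_t\nabla r$, this potential is
$$\omega=r+\gamma_t^{-1}\,\nabla\!\cdot\!\Big(\gamma_t\big(g-\tfrac12V^2t\nabla r\big)\Big).\tag{2}$$
For $g=V^2\nabla G$, it is $w_{\mathrm{AFDPS}}$ from Theorem 2.1 of Wang et al. (2026).

### 2.3 Path-Space Schemes

Girsanov weights make each step unbiased for the base kernel, whatever population the step starts from. We take this property as the definition. The reward is accessed through oracle *lookups*, specified in Section 2.4.

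**Definition 2.1.** A *path-space scheme* runs stages $k=0,\dots,K$. In stage $k$ it does two things.

1. It makes adaptive lookups, with arbitrary side computation and randomness.
2. Using fresh randomness and no further lookups, it draws a finitely supported nonnegative measure $\eta_k$ with
$$\mathbb E[\eta_k\mid\text{everything read or drawn so far}]=\eta_{k-1}P_k.\tag{3}$$
For $k=0$ the right side means $p$.

It then evaluates $r$ at the atoms of $\eta_K$. It returns $\hat\gamma=e^r\eta_K$, the total mass $\hat Z$ of $\hat\gamma$, and a sample $\hat X$ from $\hat\gamma/\hat Z$ (arbitrary if $\hat Z=0$).

The scheme has *budget* $(M,Q)$, where $Q\le M$, if it makes at most $M$ training lookups before drawing $\eta_0$, at most $Q$ lookups afterwards, and each $\eta_k$ has at most $M$ atoms.

**Lemma 2.2.** URGE is a path-space scheme for any guidance and intermediate rewards computed from lookups, with initial reward $0$ and final reward $r$. This remains true with any unbiased resampling rule at adaptively chosen steps, and with dependent noises across particles.

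The class therefore contains twisted SMC (Wu et al., 2023) and the weighted candidate pools of Zhu et al. (2026), started from $p$. Step 1 permits rollouts and search. An average of schemes is again a scheme.

For an exact chain, (3) gives $\mathbb E\hat\gamma=Zq$. We measure the quality of the weights by
$$\mathrm{err}=\tfrac12\,\mathbb E\big|\hat Z/Z-1\big|=1-\mathbb E\min(1,\hat Z/Z).$$
This is the sampling guarantee that unbiasedness provides. For every set $S$, the difference $\mathbb P(\hat X\in S)-q(S)$ equals $\mathbb E[(1-\hat Z/Z)\mathbf 1_{\hat X\in S}]$, whose absolute value is at most $\mathrm{err}$.

### 2.4 A Scrambled Linear Reward

Our reward is linear after a Gaussian-preserving change of coordinates. That change is a smooth version of a two-round Feistel network (see Luby and Rackoff, 1988).

For $z\in\mathbb R^n$, let $[z]$ be the nearest point of $n^{-1}\mathbb Z^n$, called its *label*. Then $|z-[z]|\le1/(2\sqrt n)$. Fix two smooth functions with values in $[0,1]$:

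- $\chi$ equals $1$ on $(-\infty,4]$ and $0$ on $[9,\infty)$.
- $\psi$ equals $0$ within distance $n^{-3}/2$ of $n^{-1}(\mathbb Z+\frac12)$ and $1$ at distance at least $n^{-3}$. Its $j$th derivative is $O_j(n^{3j})$.

Put $b(z)=\chi(|z|^2/n)\prod_i\psi(z_i)$. A *table* $A$ assigns to each label $\mu$ a skew-symmetric $n\times n$ matrix $A_\mu$ of operator norm at most $\pi$. Define
$$T_A(y;z)=\exp\!\big(\chi(|y|^2/n)\,b(z)\,A_{[z]}\big)\,y .$$
Given tables $A,B$, a strength $1\le a\le\sqrt n$ and $x=(y,z)\in\mathbb R^n\times\mathbb R^n$, set
$$w=T_A(y;z),\qquad z'=T_B(z;w),\qquad \Phi(x)=(w,z'),\qquad F(x)=z'_1,\qquad r=aF.$$

A lookup reads one table entry. Two lookups determine $r$ and all its derivatives at a point, so our lower bounds apply to oracles of every order.

Write $R_\mu=e^{A_\mu}$ and $u_\nu=e^{-B_\nu}e_1$. Let $\zeta=(\sqrt{n+a^2}+\log n+1)/\sqrt n$ and
$$D=\{x:\ \tfrac12\sqrt n\le|y|\le2\sqrt n,\ \ |z|\le\zeta\sqrt n-1,\ \ b(z)=b(w)=1\}.$$

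**Lemma 2.3.** For all tables:

1. $\Phi$ is a diffeomorphism that preserves $p$ and is the identity outside a compact set. The derivatives of $\Phi$ and $\Phi^{-1}$ of orders one to three are bounded by $n^C$.
2. $\Phi$ maps $q_t$ to $\mathcal N((0,tae_1),I_d)$. Moreover $Z_t=e^{t^2a^2/2}$ and $\Lambda=\log Z=a^2/2$.
3. On $D$, we have $w=R_{[z]}y$ and $F(x)=\langle u_{[w]},z\rangle$. Also $q(D)\ge1-C/n$.

*Random tables* have independent entries, each the principal logarithm of a Haar matrix in $SO(n)$. When the tables are random, probabilities and expectations, including $\mathrm{err}$, average over them. An average lower bound yields a fixed hard reward for each scheme.

## 3 Theoretical Analysis: Separation between Path and Particle Spaces

We first show that these rewards are easy in particle space. All proofs are in the appendices.

**Theorem 3.1 (One particle suffices).** Take any tables and $1\le a\le\sqrt n$.

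1. For any $V$, use the drift $g=\frac12V^2t\nabla r+U$, where $U=a\,(D\Phi)^{-1}(0,e_1)$. Then $X_t\sim q_t$, and the particle-space weight equals $Z$ on every path. Evaluating $g$ takes two lookups.
2. For $\varepsilon\in(0,1)$ there are a constant noise level $V$ and a step count $K$, both at most $(n/\varepsilon)^C$, with the following property. One Euler trajectory $(X_k)$ with guidance potential $G=tr/2$ and particle-space weight $W=\exp\big(K^{-1}\sum_{k<K}r(X_k)\big)$ satisfies
$$\mathrm{TV}(\mathrm{Law}(X_K),q)\le\varepsilon,\qquad \mathbb P\big(|\log(W/Z)|>\varepsilon\big)\le\varepsilon .$$
It can be implemented with $d+1$ values of $r$ per step and no derivatives.

The mechanisms here are known. Part 1 is the escorted dynamics of Vaikuntanathan and Jarzynski (2008). Part 2 is Jarzynski's (1997) estimator, which we analyze by the Girsanov comparison of Guo et al. (2025); see also Kim et al. (2026). The new result is that no path-space scheme can match them.

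Let $S_\theta=D\cap\{F\ge\theta\}$. By Lemma 2.3,
$$q(S_\theta)\ge1-\Psi(\theta-a)-C/n.\tag{4}$$

**Theorem 3.2 (Path weights miss the target).** There is an absolute constant $c_0\in(0,1)$ with the following property. Let the tables be random, $1\le a\le c_0\sqrt n$ and $\theta\ge1$. On any base chain, every path-space scheme with budget $(M,Q)$ and $M\le e^{c_0n}$ satisfies
$$\mathbb P\big(\hat\gamma(S_\theta)>e^{-c_0n}\big)\le32\,Q\exp\Big(-\frac{(\theta-n^{-1/2})^2}{2\zeta^2}\Big)+e^{-c_0n}.$$

The obstruction is the order in which a diffusion makes its decisions. It fixes the rough direction of a sample no later than its fine digits, and our reward direction is a random function of those digits. Guidance can steer toward digits chosen in advance, but such paths receive negligible weight. For other digits, each lookup reveals a fresh random direction. The first rotation ensures that this direction is relevant to only a bounded number of labels $[z]$, so a lookup is worth about as much as one unguided sample.

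Importance sampling from the prior needs about $e^\Lambda$ draws (Chatterjee and Diaconis, 2018). On these rewards it is asymptotically optimal in the whole class.

**Corollary 3.3 (Exact cost).** Let the tables be random, the chain exact, $M\le e^{c_0n}$ and $a\to\infty$.

1. Fix $\varepsilon\in(0,1)$ and let $a^2\le\min(\varepsilon/4,c_0^2)\,n$. If $Q\le e^{(1-\varepsilon)\Lambda}$, then $\hat Z/Z\to0$ in probability for every path-space scheme. Unguided importance sampling with $e^{(1+\varepsilon)\Lambda}$ draws has $\mathrm{err}\to0$.
2. Let $a^3=o(n)$ and $\log Q=\Lambda+(\lambda+o(1))\sqrt{2\Lambda}$ with $\lambda\in\mathbb R$ fixed. Then
$$\inf_{\text{path-space schemes}}\mathrm{err}\ \longrightarrow\ 1-\Psi(\lambda),$$
and unguided importance sampling attains this limit.

Taking $\Lambda$ to be a small multiple of $d$ separates $\mathrm{poly}(d)$ queries from $e^{\Omega(d)}$. The gap is then visible on the single trajectory of Theorem 3.1(2), with $\varepsilon=1/n$. With probability tending to one, its particle-space weight is $(1+o(1))e^{\Lambda}$ and its Girsanov weight is at most $e^{-c_0n}$. This is consistent with the equivalence theorem of Wang et al., which concerns conditional means.

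Some limit on training is necessary. Only $e^{O(n\log n)}$ table entries affect $r$. A scheme that reads them all can follow the Doob transform from its tilted initial law and obtain $\hat Z=Z$.

No lower bound on the output law alone can hold for all guidance. With one particle the weight is ignored, and Theorem 3.1 supplies guidance that samples correctly. However, a scheme can sample correctly only if its total weight collapses.

**Corollary 3.4 (Wrong samples).** Assume the hypotheses of Corollary 3.3(1), including $Q\le e^{(1-\varepsilon)\Lambda}$. If $\mathbb P(\hat Z\ge e^{-c_0n/2})\to1$, then
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\hat X\mid A,B),\,q\big)\to1 .$$
The condition on $\hat Z$ holds in each of the following cases.

1. The scheme is the equal average of any scheme and one unguided trajectory.
2. The scheme is URGE with $N$ independently driven particles, resampled at every step, with arbitrary intermediate rewards. In addition, $a^2$, $K\log N$ and $\sum_k\sigma_k^2\sup_x|\nabla G(x,t_{k-1})|^2$ are bounded by a deterministic $o(n)$.

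Case 1 separates the two weights as samplers. Pool the trajectory of Theorem 3.1(2) with an unguided draw $X'\sim p$ of weight $e^{r(X')}=e^{O_{\mathbb P}(a)}$. With its particle-space weight, the guided trajectory is selected with probability at least $1-\varepsilon-o(1)$. In path space, the same addition ruins every scheme within the budget.

Finally, we consider rewards whose description is public. Let $H$ map labels to $\{0,1\}^\ell$. Take a prime $P\ge72\ell$, and put $n=P^2+1$ and $a=\sqrt n$. Read $h\in\{0,1\}^\ell$ as a polynomial of degree less than $\ell$ over $\mathbb F_P$. Let $u(h)$ be the indicator of its graph, normalized to unit length and placed in the last $P^2$ coordinates. Distinct graphs share fewer than $\ell$ points, so
$$\langle u(h),u(h')\rangle\le1/72\qquad(h\ne h').\tag{5}$$
Set $A=0$ and $B_\nu=\frac\pi2(e_1u^\top-ue_1^\top)$ with $u=u(H(\nu))$. Then $u_\nu=u(H(\nu))$, and Theorem 3.1 applies to this reward.

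**Theorem 3.5 (Accurate path weights find collisions).** Fix $\tau\in(0,1)$ and let $n$ be large in terms of $\tau$. Suppose the chain is exact and $\frac14\le\rho_m^2\le1-\frac1n$ for some $m$. Take a path-space scheme with at most $M\le e^n$ atoms per stage, which may depend on $H$ arbitrarily, and assume $\mathbb P(\hat Z\ge\tau Z)\ge\tau$.

Run it through stage $m$ and complete the run $\lceil10^3M/\tau\rceil$ times independently. With probability at least $\tau/8$, two of the final atoms have $[y]\ne[\tilde y]$ and $H([y])=H([\tilde y])$.

For a collision-resistant $H$ and $P=O(\ell)$, this rules out every scheme on such a grid whose training and runs can be reproduced in polynomial time. The rewinding argument comes from the theory of inaccessible entropy (Haitner et al., 2009).

## 4 Conclusion

The equivalence between path-space and particle-space weights cannot be strengthened to an equivalence of costs. On smooth tilts of a Gaussian, the best Girsanov-weighted scheme can be asymptotically no better than unguided importance sampling, while particle-space weights succeed at polynomial cost.

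The rewards are adversarial, and their smoothness constants grow polynomially with $d$. The lower bound does not cover samplers that violate (3), such as those with MCMC rejuvenation. We do not know whether the separation persists with dimension-free smoothness, or with gradient guidance at a bounded noise level.

## References

- Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- Chatterjee, S. and Diaconis, P. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
- Chen, H., Ren, Y., Min, M. R., Ying, L., and Izzo, Z. Solving inverse problems via diffusion-based priors: An approximation-free ensemble sampling approach. Preprint, 2025.
- Ghio, D., Dandi, Y., Krzakala, F., and Zdeborová, L. Sampling with flows, diffusion and autoregressive neural networks: A spin-glass perspective. arXiv:2308.14085; *PNAS*, 2024.
- Golowich, N., et al. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
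- Guo, W., Tao, M., and Chen, Y. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. *ICLR*, 2025.
- Gupta, S., Jalal, A., Parulekar, A., Price, E., and Xun, Z. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727, 2024.
- Haitner, I., Reingold, O., Vadhan, S., and Wee, H. Inaccessible entropy. *STOC*, 2009.
- Jarzynski, C. Nonequilibrium equality for free energy differences. *Phys. Rev. Lett.*, 1997.
- Kim, S., Ahn, S., and Chertkov, M. Selecting stable sampling dynamics for compositional diffusion: A Feynman-Kac weight reduction. arXiv:2611.29764, 2026.
- Luby, M. and Rackoff, C. How to construct pseudorandom permutations from pseudorandom functions. *SIAM J. Comput.*, 1988.
- Montanari, A. and Vu, V. Computational bottlenecks for denoising diffusions. arXiv:2503.08028, 2025.
- Skreta, M., et al. Feynman-Kac correctors in diffusion: Annealing, guidance, and product of experts. *ICML*, 2025.
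- Vaikuntanathan, S. and Jarzynski, C. Escorted free energy simulations. *Phys. Rev. Lett.*, 2008.
- Vence-Nogueira, R. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381, 2026.
- Wang, C., Wang, W., Ren, Y., Blanchet, J., and Lu, Y. Simple approximation and derivative free inference-time scaling for diffusion models via sequential Monte Carlo on path measures. arXiv:2605.17850, 2026.
- Wu, L., Trippe, B., Naesseth, C., Blei, D., and Cunningham, J. Practical and asymptotically exact conditional sampling in diffusion models. *NeurIPS*, 2023.
- Zhu, Y., Wang, C., Chen, M., and Lu, Y. Stein guidance without gradients: Discretization uniform diffusion inference time scaling beyond particle SMC. arXiv:2611.28654, 2026.

## Appendix A: Properties of the Particle System and the Reward

### A.1 Proof of Lemma 2.2

Let $r_k$ be the intermediate reward at step $k$. Let $W_k^i$ be the unnormalized weight of particle $X_k^i$ after the $k$th move. The weights start at $1/N$, and resampling preserves their sum. Put
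$$\eta_k=\sum_iW_k^i\,e^{-r_k(X_k^i)}\delta_{X_k^i}.$$

In stage $k\ge1$, first evaluate $r_{k-1}$ and $\nabla G$ at the current particles. Then resample, if desired, and move. Unbiased resampling preserves the conditional mean of the weighted empirical measure, and hence that of $\eta_{k-1}$.

A guided move is $x\mapsto\alpha_kx+\sigma_k(\xi+\vartheta)$, with $\vartheta=\sigma_k\nabla G(x,t_{k-1})$. The URGE update multiplies the particle's mass in $\eta$ by $\exp(-\langle\vartheta,\xi\rangle-|\vartheta|^2/2)$, because the reward terms cancel. This factor needs no further lookup, and it is the likelihood ratio of $P_k(x,\cdot)$ to the guided move. Thus (3) holds by linearity, which uses only the marginal law of each $\xi$. Finally, $e^r\eta_K$ is the weighted output of URGE. ∎

### A.2 Proof of Lemma 2.3

**Part 1.** The function $b$ vanishes near every point where $[z]$ jumps, so $T_A$ is smooth. For fixed $z$, it rotates each sphere $\{|y|=\text{const}\}$. It therefore preserves $\mathcal N(0,I_n)$ and has inverse $T_{-A}(\cdot\,;z)$.

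It is the identity unless $|y|,|z|\le3\sqrt n$. On that region, the derivatives of orders one to three of $(s,y)\mapsto e^{sA_\mu}y$ are $O(\sqrt n)$, and those of $\chi(|y|^2/n)b(z)$ are at most $n^C$. The same holds for $T_B$. The chain rule gives the claim.

**Part 2.** By Part 1, $\Phi$ maps $pe^{taF}$ to the measure $p(w,z')e^{taz'_1}$. Completing the square gives the law and $Z_t$. Hence $\Lambda=a\,\mathbb E_qF-\log Z=a^2/2$.

**Part 3.** On $D$ all cutoffs equal one, which gives the two formulas. Under $q$, the vectors $w\sim\mathcal N(0,I_n)$ and $z'\sim\mathcal N(ae_1,I_n)$ are independent, with $|y|=|w|$ and $|z|=|z'|$. By Gaussian concentration, the norm constraints in $D$ fail with probability $O(1/n)$.

A normal density of variance one sums to at most $n+1$ over any translate of $n^{-1}\mathbb Z$. Such a variable therefore has $\psi\ne1$ with probability at most $2n^{-3}(n+1)\le4n^{-2}$. A union bound handles the coordinates of $w$.

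When $|z'|\le2\sqrt n$, we have $z=\exp(-b(w)B_{[w]})z'$. Given $w$, the right side is Gaussian with identity covariance. The same bound therefore handles the coordinates of $z$. ∎

## Appendix B: Proofs for Section 3

### B.1 Proof of Theorem 3.1

**Part 1.** The flow of $U$ is $x\mapsto\Phi^{-1}(\Phi(x)+(0,tae_1))$. It carries $p$ to $q_t$, so $\partial_tq_t+\nabla\cdot(q_tU)=0$. Substituting into (2) gives
$$\omega=r-\partial_t\log q_t=\partial_t\log Z_t .$$
Thus the weight is $Z$, and $q_t$ solves the Fokker–Planck equation of the guided process. The drift is globally Lipschitz, so uniqueness gives $X_t\sim q_t$. Two lookups determine $\nabla r(x)$ and $D\Phi(x)$.

**Part 2.** For $G=tr/2$, formula (2) gives $\omega=r$, so $W$ is the discretized particle-space weight. We compare the Euler trajectory with the process $Y$ of Part 1 at a constant noise level $V\ge1$.

Let $L\le n^C$ be the Lipschitz constant of $\Phi^{-1}$. Then $|U|\le aL$. The Gaussian Poincaré inequality and Lemma 2.3 give $\mathrm{Var}_{q_t}h\le L^2\,\mathbb E_{q_t}|\nabla h|^2$.

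Fix $t$, and put $h_s(x)=\mathbb E[r(Y_t)\mid Y_s=x]$ for $s\le t$. The coefficients and $r$ have bounded spatial derivatives, so Itô's formula applies and gives
$$\frac{d}{ds}\mathrm{Var}\,h_s(Y_s)=V^2\,\mathbb E|\nabla h_s(Y_s)|^2\ge\frac{V^2}{L^2}\mathrm{Var}\,h_s(Y_s).$$
Since $r(Y_t)\sim\mathcal N(ta^2,a^2)$, Grönwall's inequality and Cauchy–Schwarz yield
$$\mathrm{Cov}(r(Y_s),r(Y_t))\le a^2e^{-V^2(t-s)/(2L^2)}.$$
Summing over the grid,
$$\mathbb E\Big(\frac1K\sum_{k<K}r(Y_{k/K})-\Lambda\Big)^2\le\frac{\Lambda^2}{K^2}+\frac{a^2}{K}+\frac{4a^2L^2}{V^2}.\tag{6}$$

Let $f(x,t)=\frac12V^2(t\nabla r(x)-x)$ and $\underline t=\lfloor Kt\rfloor/K$. The continuous interpolation $X$ of the Euler trajectory has drift $f(X_{\underline t},\underline t)$. The function $f$ is $n^CV^2$-Lipschitz. Also $\mathbb E|Y_t|^2\le d+a^2$, because $\Phi$ preserves norms. Hence $\mathbb E|Y_t-Y_{\underline t}|^2\le n^CV^4/K$. Girsanov's theorem, for drifts of linear growth, gives
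$$\mathrm{KL}(\mathrm{Law}\,Y\,\|\,\mathrm{Law}\,X)=\frac1{2V^2}\int_0^1\mathbb E\big|U(Y_t)+f(Y_t,t)-f(Y_{\underline t},\underline t)\big|^2dt\le\frac{a^2L^2}{V^2}+\frac{n^CV^6}{K}.\tag{7}$$

Choose first $V$ and then $K\ge V^2$, both polynomial in $n/\varepsilon$, so that (6) is at most $\varepsilon^3/2$ and (7) is at most $\varepsilon^2/8$.

Replacing $\nabla r$ by forward differences of mesh $\delta$ changes $f$ uniformly by at most $n^CV^2\delta$. For polynomially small $\delta$, the divergence remains at most $\varepsilon^2/2$. With either version, Pinsker's inequality puts the two path laws within $\varepsilon/2$ in total variation. The claims follow from $Y_1\sim q$ and Chebyshev's inequality applied to (6). ∎

### B.2 Proof of Theorem 3.2

We use the spherical cap bound (Ball, 1997, Lemma 2.2). For $u$ uniform on the unit sphere of $\mathbb R^n$, a fixed $v\neq0$ and $s\ge0$,
$$\mathbb P(\langle u,v\rangle\ge s)\le e^{-ns^2/(2|v|^2)}.\tag{8}$$

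We also use an elementary counting bound. Suppose $j$ unit vectors each have inner product at least $\kappa>0$ with a common unit vector, and have pairwise inner products at most $\kappa^2/2$. The squared norm of their sum lies between $j^2\kappa^2$ and $j+j^2\kappa^2/2$. Therefore
$$j\le2/\kappa^2.\tag{9}$$

Let $m$ be the least index with $\rho_m\ge\frac12$; it exists because $\rho_K=1$. Write $X_k=(y_k,z_k)$ for the base chain. Let $y^1,y^2,\dots$ be the first blocks of the atoms of $\eta_m$. They are almost surely nonzero, since $\mathbb E\eta_m$ is Gaussian.

**Step 1: Labels read early carry little weight.** Call $x=(y,z)$ *old* if $A_{[z]}$ was read before $\eta_m$ was drawn. This involves at most $2M$ labels.

Given $X_{m-1}$, or unconditionally if $m=0$, the vector $X_K$ is isotropic Gaussian with variance at least $\frac34$ per coordinate. Each value of $[z_K]$ thus has conditional probability at most $n^{-n}$. The old set is determined before the draw of $\eta_m$. Iterating (3) from that moment gives
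$$\mathbb E\,\eta_K(\text{old})\le2Mn^{-n}.$$

**Step 2: Directions far from the population carry little weight.** Call $x$ *stray* if $\cos(y,y^j)<\frac13$ for all $j$. This set is determined once $\eta_m$ is drawn. By (3),
$$\mathbb E\,\eta_K(\text{stray})\le\mathbb E\int\eta_m(dx)\,\mathbb P\big(\cos(y_K,y)<\tfrac13\mid X_m=x\big)=\mathbb P\big(\cos(y_K,y_m)<\tfrac13\big).$$

Rescale $y_K$ and $y_m$ to unit variance per coordinate. Their coordinate pairs are independent, with correlation at least $\frac12$. By Bernstein's inequality, their inner product is at least $0.4n$ and both squared norms are at most $1.2n$, except with probability $3e^{-c_1n}$. Here $c_1>0$ is absolute. So the last display is at most $3e^{-c_1n}$.

On $D$ we have $r\le2a\sqrt n\le2c_0n$. Take $c_0\le c_1/5$. The expected $\hat\gamma$-mass of the old or stray points of $D$ is then at most
$$e^{2c_0n}\big(2Mn^{-n}+3e^{-c_1n}\big)\le\tfrac12e^{-2c_0n}.$$
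By Markov's inequality, this mass exceeds $e^{-c_0n}$ with probability at most $\frac12e^{-c_0n}$.

It remains to bound the probability that $S_\theta$ contains an atom that is neither old nor stray. Below, "read" always refers to the first reading. At that moment, an entry is independent of the history.

**Step 3: Each entry of $B$ is linked to few entries of $A$.** Call $\mu$ *fresh* if $A_\mu$ is read after $\eta_m$ is drawn. Its *probes* are the vectors $R_\mu y^j$. Say that a fresh $\mu$ is *linked* to a label $\nu\ne0$ if one of its probes has cosine at least $\frac14$ with $\nu$.

Let $E_1$ be the event that, when some fresh $\mu$ is read, one of its probes has cosine greater than $\frac1{32}$ with either

- a probe of an earlier fresh label, or
- a label $\nu\neq0$ whose entry $B_\nu$ has already been read.

Given the history, each new probe has a uniform direction. There are at most $QM(QM+2M)\le3M^4$ pairs to consider. By (8), and taking $6c_0\le1/2048$,
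$$\mathbb P(E_1)\le3M^4e^{-n/2048}\le\tfrac12e^{-c_0n}.$$

Outside $E_1$, two facts hold for every $\nu\ne0$ whose entry $B_\nu$ is ever read. First, all labels linked to $\nu$ are read before $B_\nu$. Second, there are at most $32$ of them, by (9) with $\kappa=\frac14$.

**Step 4: Each entry of $B$ gives a bounded number of trials.** Let $E_2$ be the event that, when some $B_\nu$ is read after $\eta_m$ is drawn, at most $32$ previously read labels are linked to $\nu$, and one of them satisfies
$$|\mu|\le\zeta\sqrt n,\qquad\langle u_\nu,\mu\rangle\ge\theta-n^{-1/2}.$$
The list of these labels is determined before the reading, and $u_\nu$ is uniform. By (8),
$$\mathbb P(E_2)\le32\,Q\exp\big(-(\theta-n^{-1/2})^2/(2\zeta^2)\big).$$

Now let $x\in S_\theta$ be an atom of $\eta_K$ that is neither old nor stray. Put $\mu=[z]$ and $\nu=[w]$. The scheme evaluates $r(x)$, so it reads both entries, and $\mu$ is fresh.

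Since $w=R_\mu y$ and $x$ is not stray, some probe of $\mu$ has cosine at least $\frac13$ with $w$. Since $|w|\ge\sqrt n/2$ and $|w-\nu|\le1/(2\sqrt n)$, the unit vectors along $w$ and $\nu$ differ by at most $2/n$. Thus $\mu$ is linked to $\nu$. Moreover, $|\mu|\le\zeta\sqrt n$ and
$$\langle u_\nu,\mu\rangle\ge F(x)-|z-\mu|\ge\theta-n^{-1/2}.$$
By Step 3, either $E_1$ or $E_2$ occurs. Adding their probabilities to the bound from Step 2 proves the theorem. ∎

### B.3 Proof of Corollary 3.3

The draws use fresh randomness, so (3) also holds conditionally on the tables. Hence $\mathbb E[\hat\gamma(S_\theta^c)\mid A,B]=Zq(S_\theta^c)$. Using (4) and $Z\ge1$,
$$\mathbb E\min(1,\hat Z/Z)\le\mathbb P\big(\hat\gamma(S_\theta)>e^{-c_0n}\big)+\Psi(\theta-a)+C/n.\tag{10}$$
Note that $\zeta^2=1+a^2/n+O(n^{-1/2}\log n)$.

**Lower bound in Part 1.** Take $\theta=(1-\varepsilon/4)a$. Then
$$\frac{(\theta-n^{-1/2})^2}{2\zeta^2}\ge\big((1-\varepsilon/4)^3-o(1)\big)\Lambda\ge\big(1-\tfrac{3\varepsilon}4-o(1)\big)\Lambda.$$
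By Theorem 3.2, every term on the right of (10) tends to zero.

**Lower bound in Part 2.** Take $\theta=a+\lambda+\delta$ with $\delta>0$ fixed. Because $a^3=o(n)$, we have $\zeta^2=1+o(1/a)$. Therefore
$$\frac{(\theta-n^{-1/2})^2}{2\zeta^2}=\Lambda+(\lambda+\delta+o(1))\,a .$$
Theorem 3.2 and (10) give $\mathrm{err}\ge1-\Psi(\lambda+\delta)-o(1)$, uniformly over schemes. Let $\delta\downarrow0$.

**Upper bounds.** Take $N$ unguided draws with $\log N\ge\Lambda+(\lambda+o(1))a$. Let $I$ be the sample mean of $e^{aF-\Lambda}\mathbf 1\{F\le a+\lambda-\delta\}$. Then
$$I\le\hat Z/Z,\qquad\mathbb EI=\Psi(\lambda-\delta),\qquad\mathrm{Var}\,I\le e^{\Lambda+(\lambda-\delta)a}/N\to0 .$$
Letting $\delta\downarrow0$ gives $\limsup\mathrm{err}\le1-\Psi(\lambda)$. For Part 2, take $N=\lfloor Q/2\rfloor$. In Part 1, the bound holds for every $\lambda$. ∎

### B.4 Proof of Corollary 3.4

Take $\theta=(1-\varepsilon/4)a$. Then $q(S_\theta)\to1$ uniformly in the tables, whereas
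$$\mathbb P(\hat X\in S_\theta)\le\mathbb P\big(\hat\gamma(S_\theta)>e^{-c_0n}\big)+\mathbb P\big(\hat Z<e^{-c_0n/2}\big)+e^{-c_0n/2}\to0 .$$
This proves the total variation claim.

In Case 1, $\hat Z\ge\frac12e^{r(X')}$ with $r(X')\sim\mathcal N(0,a^2)$ and $a\le\sqrt n$. The condition on $\hat Z$ follows.

In Case 2, let $\mathcal E=o(n)$ bound $\sum_k\sigma_k^2\sup|\nabla G|^2$, and use the notation of A.1. The estimate $\hat Z$ is the product over steps of the mean incremental weight. Keep from each mean only the term on the ancestral line $(i_0,\dots,i_K)$ of one final particle $x$. The intermediate rewards telescope, so
$$\log\hat Z\ge-K\log N+r(x)-\sum_k\langle\vartheta_k^{i_k},\xi_k^{i_k}\rangle-\mathcal E/2 .$$

Fix any index sequence. The sum above is a martingale with conditionally Gaussian increments and total variance at most $\mathcal E$. It exceeds $c_0n/4$ with probability at most $\exp(-c_0^2n^2/(32\mathcal E))$. The unguided chain driven by the same initial point and noises ends at a standard Gaussian vector. Its norm exceeds $2\sqrt n$ with probability $e^{-\Omega(n)}$.

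There are $N^{K+1}=e^{o(n)}$ index sequences. With probability tending to one, neither event occurs for any of them. By Cauchy–Schwarz, guidance displaces the endpoint by at most $\sqrt{\mathcal E}$. Hence $r(x)\ge-a|x|\ge-3a\sqrt n=-o(n)$, and $\log\hat Z\ge-c_0n/4-o(n)$. ∎

### B.5 Proof of Theorem 3.5

Here $w=y$. Let $\mathcal L$ be the set of $h\in\{0,1\}^\ell$ such that $\cos(u(h),z)\ge\frac16$ for some atom $(y,z)$ of $\eta_m$. By (5) and (9), $|\mathcal L|\le72M$. Put $S=\{x\in D:H([y])\in\mathcal L\}$.

**Almost all weight lies in $S$.** Let $\mathbb Q$ be the law of the base chain tilted by $e^{r(X_K)}/Z$. Applying (3) as in Step 2 of B.2,
$$\mathbb E\hat\gamma(S^c)/Z\le\mathbb Q\big(X_K\notin D\ \text{ or }\ \cos(u_{[y_K]},z_m)<\tfrac16\big).$$
Under $\mathbb Q$, we have $X_K\sim q$ and $X_m=\rho_mX_K+\sqrt{1-\rho_m^2}\,\xi$, with $\xi$ an independent standard Gaussian. By Lemma 2.3, $X_K\in D$ with probability tending to one, and
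$$\langle u_{[y_K]},z_m\rangle=\rho_m\sqrt n+O_{\mathbb P}(1),\qquad|z_m|^2=(1+\rho_m^2)n+O_{\mathbb P}(\sqrt n).$$
Since $\rho_m\ge\frac12$, it follows that $\mathbb E\hat\gamma(S^c)=o(Z)$.

**Many completions succeed.** Call a completion *successful* if $\hat\gamma(S)\ge1$. Since $Z\to\infty$, the hypothesis and Markov's inequality give success probability at least $\tau/2$. So, with probability at least $\tau/4$, the history through stage $m$ has conditional success probability at least $\tau/4$.

For such a history, the number of successes among $J=\lceil10^3M/\tau\rceil$ completions is binomial with mean at least $250M$. By Chebyshev's inequality, it exceeds $72M$ with probability at least $0.99$.

**Every success gives a new label.** Given $X_m$, each coordinate of $X_K$ has variance at least $1/n$. Each value of $[y_K]$ therefore has conditional probability at most $n^{-n/2}$. Before any given completion, the earlier ones have produced at most $JM$ labels. Also $r\le2n$ on $D$.

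By (3), the expected $\hat\gamma$-mass that this completion puts on points of $D$ with those labels is at most $e^{2n}JMn^{-n/2}$. The probability that this mass reaches $1$ in some completion is thus at most $e^{2n}J^2Mn^{-n/2}=o(1)$. Outside that event, each success produces a new label with hash in $\mathcal L$.

With probability at least $0.99\,\tau/4-o(1)\ge\tau/8$, we obtain more than $|\mathcal L|$ distinct labels with hashes in $\mathcal L$. Two of them collide. ∎
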